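# Optimal Policies for Observing Time Series: A Short Proof in Precision Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When should one pay for a better measurement of a scalar Gaussian time series? Dance and Silander showed that, for many costs of uncertainty, it is optimal to pay exactly when the posterior variance reaches a threshold. They also showed that the associated restless bandit has a Whittle index. Their proof combines a verification theorem, a classification of threshold itineraries as mechanical words, and inequalities for palindromic matrix products.

We give a short, self-contained proof of both results. In terms of precision, a measurement is a translation and the passage of time is a concave map. Two short inductions then replace the theory of words and the matrix inequalities, and the rest is calculus. The proof applies to every cost that is non-decreasing in the variance and convex in the precision, and it includes unstable time series.

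## 1 Introduction

This paper revisits two questions about Kalman filtering with costly observations, both answered by Dance and Silander (2017). One is whether a threshold policy is optimal for a single time series (Theorem 1). The other is whether the problem has a Whittle index, as needed for sharing sensors among several time series (Theorem 2). Our contribution is a simpler proof, under weaker hypotheses.

We set out the model (Section 1.1), state the two results and discuss earlier work (Sections 1.2 and 1.3), and then outline the argument (Sections 1.4 and 1.5).

### 1.1 Time-Series Model

A hidden Gaussian state evolves as $X_{t+1}\sim\mathcal N(AX_t+Bu_t,\Sigma_X)$, where $u_t$ is a known input. A query action $a_t\in\{0,1\}$ yields a measurement $Y_{t+1}\sim\mathcal N(X_{t+1},\Sigma_Y(a_t))$. We assume
$$A\in\mathbb R,\qquad \Sigma_X>0,\qquad 0<\Sigma_Y(1)<\Sigma_Y(0)\le\infty .$$
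The posterior variance obeys $v_{t+1}=\phi_{a_t}(v_t)$, where
$$\frac1{\phi_a(v)}=\frac1{A^2v+\Sigma_X}+\frac1{\Sigma_Y(a)}. \tag{1}$$
The state space $\mathcal I$ of variances is $[0,\infty)$ or $(0,\infty)$.

### 1.2 Optimal Policies for a Single Time Series

Fix a discount factor $\beta\in[0,1)$, measurement costs $c(0)<c(1)$ and an uncertainty cost $C:\mathcal I\to\mathbb R$. For a price $\nu\in\mathbb R$, let $V(v;\nu)$ be the infimum of
$$\sum_{t=0}^\infty\beta^t\big(\nu c(a_t)+C(v_t)\big) \tag{2}$$
given $v_0=v$. The associated dynamic program is
$$V(v;\nu)=\min_{a\in\{0,1\}}\big\{\nu c(a)+C(v)+\beta V(\phi_a(v);\nu)\big\}.$$
The basic observation problem has $\nu=1$. Since (1) is deterministic, it suffices to optimise over action sequences. A *threshold policy* takes action 1 exactly when $v_t\ge\bar v$, for some $\bar v\in[-\infty,\infty]$.

Our only hypothesis on $C$ is the following.

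**Condition P.** *On $(0,\infty)$, the function $C$ is non-decreasing and the function $p\mapsto C(1/p)$ is convex.*

**Theorem 1.** *Suppose Condition P holds and $\nu\in\mathbb R$. Then some threshold policy minimises (2) from every initial state.*

This contains Theorem 1 of Dance and Silander (2017). Their Condition C asks that $C$ be a finite sum of differentiable terms $C_i$ of two types. Condition P is preserved by sums, and both types satisfy it:

- A term of type C1 is concave and has $p^{-2}C_i'(1/p)$ non-increasing, among other requirements. The latter property says that $C_i(1/p)$ is convex. The two together give $C_i'(v)\le4C_i'(2v)\le4C_i'(v)$, so $C_i'\ge0$.
- A term of type C2 is non-decreasing and convex, so its composition with $1/p$ is convex.

Condition P also admits further costs, such as $\max\{\log v,0\}$. In addition, we allow any $A$, whereas the 2017 proof is carried out for $|A|\le1$.

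### 1.3 Restless Bandits and the Whittle Index

When several time series compete for sensors, the policy of Whittle (1988) ranks them by a critical price. Call an action *optimal in state $v$* if it begins an optimal action sequence from $v$. The problem is *indexable*, with *Whittle index* $\lambda^*:\mathcal I\to\mathbb R$, if in each state $v$ action 1 is optimal exactly when $\nu\le\lambda^*(v)$, and action 0 is optimal exactly when $\nu\ge\lambda^*(v)$.

**Theorem 2.** *Suppose Condition P holds. Then the problem is indexable, and its Whittle index is the continuous non-decreasing function*
$$\lambda^*(v)=\frac{\sum_{t\ge0}\beta^t\big(C(v_t^0)-C(v_t^1)\big)}{\sum_{t\ge0}\beta^t\big(c(a_t^1)-c(a_t^0)\big)}. \tag{3}$$
*Here $(v_t^b,a_t^b)$ is the trajectory with $v_0^b=v$, $a_0^b=b$ and $a_t^b=\mathbf 1\{v_t^b\ge v\}$ for $t\ge1$.*

Both theorems are deduced from Proposition 9 in Section 7.

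Dance and Silander (2015) studied this index under the assumption that threshold policies are optimal. Their 2017 paper removed that assumption by checking the hypotheses of a verification theorem of Niño-Mora (2015). The journal version (2019) likewise rests on that theorem and on Christoffel words. The recent average-cost analysis of Niño-Mora (2026) builds on their discounted result, and we know of no other proof of it. References below to their sections and conditions are to the 2017 paper.

We use no result from these works, but we do borrow ideas. The marginal quantities of Section 2 and identity (12) are Niño-Mora's; the latter is the integration-by-parts identity of Niño-Mora (2026, equation 17). Proposition 3 is essentially the marginal-work result of Dance and Silander (2017, Section 5), with a different proof. Comparing derivatives along the two orbits that leave the threshold, by means of partial sums, is also their idea. The new ingredients are Lemma 4, which makes that comparison without identifying the orbits, and the construction of the index as the integral (9).

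### 1.4 Intuitive Guide to the Proof

In precision coordinates, action 1 adds a constant $\theta$ to the state. Fix a threshold $s$ and choose the price at which the two actions tie at $s$. At that price the value of the threshold policy has no jumps, so it is the integral of its slope $W_s$, which the chain rule gives explicitly. The price must therefore be $\lambda(s)=\int_s^{s+\theta}W_s$.

The slope need not be monotone, but we only need the single inequality $W_s(s)\ge W_s(s+\theta)$. This compares sums of non-increasing functions along two orbits. Composing such a function with the threshold rule destroys its monotonicity at just one jump. A multiple of the action cancels that jump, and the resulting correction is a difference of action counts, whose sign is known.

Finally, we move the threshold. Because the actions tie at $s$, the change of policy has no first-order effect for almost every $s$, and only the change of price matters. Integrating this effect shows that the policy chooses a best action in every state.

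### 1.5 Structure of the Paper

Section 2 changes coordinates. Sections 3 and 4 contain the two inductions. Section 5 constructs the index, Section 6 shows that it is continuous and monotone, and Section 7 verifies optimality. Section 8 mentions possible extensions.

## 2 The Problem in Precision Coordinates

From now on Condition P holds. We assume $A\ne0$, leaving the trivial case $A=0$ to the end of Section 7. As in the information form of the Kalman filter (Anderson and Moore, 1979), we work with reciprocal variances. Let $q_t:=1/\phi_0(v_t)$ be the precision that action 0 would give, and let $p_t:=1/v_{t+1}$ be the precision actually obtained. For $p>0$ put
$$\theta:=\frac1{\Sigma_Y(1)}-\frac1{\Sigma_Y(0)},\qquad F(p):=\frac1{\Sigma_Y(0)}+\frac p{A^2+\Sigma_Xp},\qquad R(p):=-\frac{\beta\,C(1/p)}{c(1)-c(0)} .$$
Then $\theta>0$, and (1) becomes
$$p_t=q_t+\theta a_t,\qquad q_{t+1}=F(p_t).$$
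We call any such sequence, with any $q_0>0$, a *path*. The cost (2) equals $C(v_0)+\nu c(0)/(1-\beta)$ minus $c(1)-c(0)$ times the *payoff*
$$\sum_{t=0}^\infty\beta^t\big(R(p_t)-\nu a_t\big).$$
So the task is to maximise the payoff.

By Condition P, $R$ is concave and non-decreasing. It is therefore an indefinite integral of its right derivative $R'$, which is non-negative and non-increasing.

The map $F$ is smooth and positive, with $F'>0>F''$ and $M:=\sup F<\infty$. Concavity and positivity give
$$F'(p)\le F(p)/p. \tag{4}$$
Hence $F(p)/p$ is non-increasing, and
$$F(q)\le q\quad\Longrightarrow\quad F(p)\le p\ \text{ and }\ F'(p)\le1\quad\text{for all }p\ge q. \tag{5}$$

For $s>0$, the *$s$-policy* takes action $\alpha_s(q):=\mathbf 1\{q\le s\}$ in state $q$. Write
$$\sigma_s(q):=q+\theta\alpha_s(q),\qquad T_s:=\sigma_s\circ F,$$
so that $p_{t+1}=T_s(p_t)$ under this policy. Note that
$$\min\{s,\theta\}\le\sigma_s(q)\le M+\theta\qquad\text{for }0<q\le M. \tag{6}$$
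Along any path $p_t$ is bounded above, so the payoff is well defined in $[-\infty,\infty)$. By (6), it is finite if the path follows an $s$-policy from time 1 onwards.

**Definition.** For $q,s>0$, the *$(q,s)$-paths* are the two paths $(q_t^b,a_t^b,p_t^b)$, $b\in\{0,1\}$, that start at $q$, take action $b$, and then follow the $s$-policy. Their *marginal work* and *marginal reward* are
$$w(q,s):=\sum_{t\ge0}\beta^t(a_t^1-a_t^0),\qquad m(q,s):=\sum_{t\ge0}\beta^t\big(R(p_t^1)-R(p_t^0)\big).$$

## 3 Positivity of Marginal Work

The first induction shows that the path that starts with action 1 never falls behind in its number of expensive measurements.

**Proposition 3.** *Suppose $q,s>0$. Then the $(q,s)$-paths satisfy*
$$d_n:=\sum_{t=0}^n(a_t^1-a_t^0)\ge0\qquad\text{for all }n\ge0,$$
*and $1-\beta\le w(q,s)\le1/(1-\beta)$.*

*Proof.* Let $N_n(q)$ count the ones among the first $n$ actions of the $s$-policy started at $q$. Put
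$$N_n^0(q):=N_n(F(q)),\qquad N_n^1(q):=1+N_n(F(q+\theta)).$$
Then $d_n=N_n^1(q)-N_n^0(q)$. Also, $N_{n+1}$ equals $N_n^1$ on $(0,s]$ and $N_n^0$ on $(s,\infty)$. We prove by induction that *$N_n$ is non-increasing and $N_n^0\le N_n^1$ everywhere*. This is clear for $n=0$.

Assume it for $n$. Then $N_n^0$ and $N_n^1$ are non-increasing, and $N_{n+1}$ switches from the larger to the smaller at $s$. So $N_{n+1}$ is non-increasing and $N_n^0\le N_{n+1}\le N_n^1$. We claim that for every $q$,
$$N_{n+1}(F(q))\le1+N_{n+1}(F(q+\theta)).$$
If $F(q)>q$, then
$$N_{n+1}(F(q))\le N_{n+1}(q)\le N_n^1(q)\le1+N_{n+1}(F(q+\theta)).$$
If $F(q)\le q$, then (5) gives $F(q+\theta)\le F(q)+\theta$, so
$$N_{n+1}(F(q))\le N_n^1(F(q))=1+N_n^0(F(q)+\theta)\le1+N_n^0(F(q+\theta))\le1+N_{n+1}(F(q+\theta)).$$
Thus $N_{n+1}^0\le N_{n+1}^1$, which finishes the induction.

Since $d_0=1$, we get $w(q,s)=(1-\beta)\sum_n\beta^nd_n\ge1-\beta$. The upper bound holds because $a_t^1-a_t^0\le1$. ∎

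## 4 Comparing the Two Orbits from the Threshold

The second induction turns this statement about actions into one about states.

**Lemma 4.** *Suppose $s>0$ and $h:(0,\infty)\to\mathbb R$ is non-increasing. Then the $(s,s)$-paths satisfy*
$$S_n(h):=\sum_{t=0}^n\big(h(p_t^0)-h(p_t^1)\big)\ge0\qquad\text{for all }n\ge0.$$

*Proof.* We use induction on $n$, for all $h$ at once. In the base case,
$$S_0(h)=\delta:=h(s)-h(s+\theta)\ge0.$$
For the inductive step, let $g:=h\circ\sigma_s+\delta\alpha_s$. For $q\le s$ we have $g(q)=h(q+\theta)+\delta\ge h(s)$. For $q>s$ we have $g(q)=h(q)\le h(s)$. So $g$ is non-increasing, and hence so is $g\circ F$.

On both paths, $h(p_t^b)=g(F(p_{t-1}^b))-\delta a_t^b$ for $t\ge1$. Therefore
$$S_{n+1}(h)=\delta+S_n(g\circ F)+\delta\sum_{t=1}^{n+1}(a_t^1-a_t^0)=S_n(g\circ F)+\delta\,d_{n+1}.$$
The right-hand side is non-negative by the induction hypothesis and Proposition 3. ∎

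We apply this lemma to the *slope*
$$W_s(p):=\sum_{t=0}^\infty\beta^tR'(T_s^tp)\prod_{j=0}^{t-1}F'(T_s^jp), \tag{7}$$
where $T_s^t$ is the $t$-th iterate of $T_s$. By (4) and $F\le T_s$, the product is at most $T_s^t(p)/p$. So by (6), when $(p,s)$ ranges over a compact subset of $(0,\infty)^2$, the $t$-th term is at most a constant times $\beta^t$. On such sets the series thus converges uniformly to a bounded Borel function. Splitting off its first term gives
$$W_s(p)=R'(p)+\beta F'(p)\,W_s(T_sp). \tag{8}$$

**Proposition 5.** *Suppose $s>0$. Then $W_s(s)\ge W_s(s+\theta)$.*

*Proof.* The $T_s$-orbits of $s$ and $s+\theta$ are the sequences $p_t^0$ and $p_t^1$ of Lemma 4. Put $k_t^b:=\beta^t\prod_{j<t}F'(p_j^b)$. Lemma 4 with $h=\log F'$ gives $k_t^0\ge k_t^1$. As $R'\ge0$, it follows that
$$W_s(s)-W_s(s+\theta)\ge\sum_{t\ge0}k_t^1\big(R'(p_t^0)-R'(p_t^1)\big).$$

If $F(s)>s$, then $F$ maps $[s,\infty)$ into $(s,\infty)$, so both paths take action 0 at all times $t\ge1$. Hence $p_t^0\le p_t^1$, and every term of the sum is non-negative.

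Now let $F(s)\le s$. The property $F(p)\le p$ passes from $p$ to $F(p)$ because $F$ is increasing, and from $p$ to $p+\theta$ by (5). It therefore holds at every $p_t^1$, so $F'(p_t^1)\le1$. Thus $k_t^1$ is non-increasing in $t$ and at most $\beta^t$. Since $S_n(R')=O(n)$ by (6), summation by parts turns the sum into
$$\sum_{n\ge0}(k_n^1-k_{n+1}^1)\,S_n(R'),$$
which is non-negative by Lemma 4. ∎

## 5 The Index as an Integral

Define the candidate index
$$\lambda(s):=\int_s^{s+\theta}W_s(p)\,dp \tag{9}$$
and the *advantage* of action 1,
$$E(q,s):=\int_q^{q+\theta}W_s(p)\,dp-\lambda(s)=\int_q^s\big(W_s(p)-W_s(p+\theta)\big)\,dp. \tag{10}$$
The next lemma justifies these names. Its last step is the usual telescoping argument for performance differences, as in Kakade and Langford (2002).

**Lemma 6.** *Suppose $s>0$. Then there is a function $H_s:(0,\infty)\to\mathbb R$ such that every path satisfies*
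$$\sum_{t\ge0}\beta^t\big(R(p_t)-\lambda(s)a_t\big)=H_s(q_0)+\sum_{t\ge0}\beta^t\big(a_t-\alpha_s(q_t)\big)E(q_t,s). \tag{11}$$

*Proof.* Let $G$ be an indefinite integral of $W_s$. By (10),
$$G(q+\theta a)-\lambda(s)a=G(q)+aE(q,s)\qquad\text{for }a\in\{0,1\}.$$
Let $H_s(q)$ be this quantity for $a=\alpha_s(q)$. Its two branches, $G(q+\theta)-\lambda(s)$ and $G(q)$, agree at $q=s$ by (9). So $H_s$ is an indefinite integral of $W_s\circ\sigma_s$.

By substitution and (8), $R+\beta H_s\circ F$ is then an indefinite integral of $W_s$. Hence $G-R-\beta H_s\circ F$ is constant. Adding $\gamma$ to $G$ adds $(1-\beta)\gamma$ to this constant, so we may choose $G$ with $G=R+\beta H_s\circ F$. Along any path,
$$R(p_t)-\lambda(s)a_t+\beta H_s(q_{t+1})=G(p_t)-\lambda(s)a_t=H_s(q_t)+\big(a_t-\alpha_s(q_t)\big)E(q_t,s).$$
Multiply by $\beta^t$ and sum over $t<n$. By (6), $H_s$ is bounded on $(0,M]$, so the remainder $\beta^nH_s(q_n)$ tends to zero. This gives (11), where both sides may be $-\infty$. ∎

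## 6 Continuity and Monotonicity of the Index

We now differentiate with respect to the threshold. A countable set of thresholds can be ignored, so those whose orbits return to the threshold need no analysis.

**Lemma 7.** *For all but countably many $s>0$, the function $(p,z)\mapsto W_z(p)$ is continuous at $(s,s)$ and at $(s+\theta,s)$.*

*Proof.* Fix a finite sequence of actions. For $t\ge1$, the map $q_0\mapsto q_t$ is a composition of increasing strictly concave maps, so it has at most two fixed points. For $t\ge0$, the map $q_0\mapsto p_t$ is injective, so it sends only countably many points to discontinuities of the monotone function $R'$.

There are countably many finite action sequences. So, for all but countably many $s$, every path from $s$ has $q_t\ne s$ for all $t\ge1$, and $R'$ is continuous at each of its $p_t$. For such $s$, induction on $t$ shows that $(p,z)\mapsto T_z^t(p)$ is continuous at the two given points, since each action is locally constant there. Each term of (7) is then continuous at these points, and the series converges locally uniformly. ∎

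The next proof follows the familiar pattern of envelope theorems (Milgrom and Segal, 2002): obtain a Lipschitz bound, then compute the derivative almost everywhere.

**Proposition 8.** *The function $\lambda$ is locally Lipschitz and non-increasing, and $\lambda(s)=m(s,s)/w(s,s)$. Moreover, for all $q,s>0$,*
$$E(q,s)=-\int_q^sw(q,z)\,\lambda'(z)\,dz. \tag{12}$$
*In particular, $E(q,s)$ has the same sign (positive, zero or negative) as $\lambda(q)-\lambda(s)$.*

*Proof.* Apply (11), with $z$ in place of $s$, to the two $(q,s)$-paths and subtract. This gives
$$m(q,s)-\lambda(z)w(q,s)=E(q,z)+\varepsilon(q,s,z), \tag{13}$$
where
$$\varepsilon(q,s,z):=\sum_{t\ge1}\beta^t\big(e(q_t^1)-e(q_t^0)\big),\qquad e(y):=\big(\alpha_s(y)-\alpha_z(y)\big)E(y,z).$$
We have $\varepsilon(q,s,s)=0$ and $E(s,s)=0$. So the choice $q=z=s$ yields $\lambda(s)=m(s,s)/w(s,s)$. Subtracting the case $z=s$ from (13) gives
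$$\big(\lambda(s)-\lambda(z)\big)w(q,s)=E(q,z)-E(q,s)+\varepsilon(q,s,z). \tag{14}$$

*Lipschitz bounds.* Let $s,z$ lie in a compact interval $K\subset(0,\infty)$. By (10), there is a constant $L$, depending on $K$, with $|E(y,z)|\le L|y-z|$ for $y,z\in K$. Since $e(y)=0$ unless $y$ lies in the closed interval between $s$ and $z$, we have
$$|e(y)|\le L|z-s|\quad\text{for all }y,\qquad\qquad|\varepsilon(q,s,z)|\le\frac{2L|z-s|}{1-\beta}.$$
As $w\ge1-\beta$, equation (14) with $q=s$ shows that $\lambda$ is Lipschitz on $K$. As $w$ is bounded, (14) then shows that $E(q,\cdot)$ is Lipschitz on $K$ for every $q>0$.

*Derivatives.* Suppose neither $(q,s)$-path has $q_t^b=s$ at a time $t\ge1$. Then for any $n$, the first $n$ terms of $\varepsilon$ vanish once $z$ is close enough to $s$. The other terms total at most $2L\beta^{n+1}|z-s|/(1-\beta)$ in absolute value. Hence
$$\varepsilon(q,s,z)=o(|z-s|)\qquad\text{as }z\to s. \tag{15}$$

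First take $q=s$, with $s$ outside the countable set excluded in the proof of Lemma 7. Then (15) applies, while (10) and Lemma 7 give
$$E(s,z)=(z-s)\big(W_s(s)-W_s(s+\theta)\big)+o(|z-s|).$$
So (14) and Propositions 3 and 5 give
$$\lambda'(s)=-\frac{W_s(s)-W_s(s+\theta)}{w(s,s)}\le0 .$$
A locally Lipschitz function is the integral of its derivative, so $\lambda$ is non-increasing.

Next fix any $q$. Only countably many states can be reached from $q$, so (15) holds for all but countably many $s$. By (14),
$$\frac{\partial}{\partial s}E(q,s)=-w(q,s)\,\lambda'(s)\qquad\text{for almost every }s.$$
Integrating from $E(q,q)=0$ gives (12). The statement about signs follows from $\lambda'\le0$ and $1-\beta\le w\le1/(1-\beta)$. ∎

## 7 Optimality of Threshold Policies

**Proposition 9.** *Suppose $\nu\in\mathbb R$. Then one of the following holds.*

1. *We have $\nu=\lambda(s)$ for some $s>0$, and the $s$-policy is optimal from every state.*
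2. *We have $\nu>\lambda(s)$ for all $s>0$, and the unique optimal path from each state always takes action 0.*
3. *We have $\nu<\lambda(s)$ for all $s>0$, and the unique optimal path from each state always takes action 1.*

*In every case, action 1 is optimal in state $q$ exactly when $\nu\le\lambda(q)$, and action 0 exactly when $\nu\ge\lambda(q)$.*

*Proof.* As $\lambda$ is continuous, the three conditions on $\nu$ are exhaustive. Fix an initial state $q$.

Suppose $\nu=\lambda(s)$. By Proposition 8, $E(y,s)\ge0$ for $y\le s$ and $E(y,s)\le0$ for $y>s$. So every term of the series on the right of (11) is non-positive, and it vanishes when the action agrees with the $s$-policy. That policy is therefore optimal. Moreover, the best payoff with first action $b$ is $H_s(q)+(b-\alpha_s(q))E(q,s)$. Its value for $b=1$ minus its value for $b=0$ is $E(q,s)$, which has the sign of $\lambda(q)-\nu$. This proves the last assertion in Case 1.

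For the other cases, we first note that an optimal path exists. The terms $R(p_t)-\nu a_t$ are bounded above, uniformly over paths from $q$, and each depends on finitely many actions. So the payoff is upper semicontinuous on the compact space of action sequences, and it attains its maximum, which is finite.

Let $D^*$ be the value of $\sum_t\beta^ta_t$ on any optimal path at price $\nu$. Let $D_s$ be its value under the $s$-policy, which is optimal at price $\lambda(s)$ by Case 1. Adding the two optimality inequalities gives
$$\big(\nu-\lambda(s)\big)(D^*-D_s)\le0\qquad\text{for all }s>0.$$

In Case 2, it follows that $D^*\le D_s$ for all $s$. The first $n$ actions of the $s$-policy are 0 once $s$ is below the first $n$ points of the $F$-orbit of $q$. So $D_s\to0$ as $s\downarrow0$, and $D^*=0$.

In Case 3, $D^*\ge D_s$ for all $s$. Taking $s=\max\{q,M\}$ gives $D^*=1/(1-\beta)$.

For $\beta>0$ these values of $D^*$ determine every action. For $\beta=0$ they determine the first action, which is the only one that affects the payoff, and uniqueness is to be read in that sense. The last assertion follows in both cases. ∎

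*Proof of Theorems 1 and 2.* Suppose $A\ne0$. The map $q(v):=1/\phi_0(v)$ is continuous and strictly decreasing on $\mathcal I$. So each $s$-policy is a threshold policy for the variance, as are the two constant policies. Proposition 9 thus gives Theorem 1, and it gives indexability with $\lambda^*(v)=\lambda(q(v))$. This function is continuous and non-decreasing by Proposition 8.

For $s=q(v)$, we have $q_t\le s$ exactly when $v_t\ge v$. So the $(s,s)$-paths are the trajectories in (3). The numerator and denominator of (3) are $c(1)-c(0)$ times $m(s,s)$ and $w(s,s)$ respectively, and their ratio is $\lambda(s)$ by Proposition 8.

Finally, suppose $A=0$. Each $\phi_a$ is then a constant $y_a$, with $y_1<y_0$. Put
$$\kappa:=\beta\,\frac{C(y_0)-C(y_1)}{c(1)-c(0)}.$$
Up to a term that does not depend on the actions, (2) equals $(c(1)-c(0))(\nu-\kappa)\sum_t\beta^ta_t$. So a constant policy is optimal and $\lambda^*\equiv\kappa$. The numerator of (3) is $\kappa$ times its denominator. That denominator is non-zero, because $\sum_t\beta^t(a_t^1-a_t^0)$ equals $1/(1+\beta)$ if $y_1<v\le y_0$, and equals 1 otherwise. ∎

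## 8 Further Work

The argument used the Kalman filter only through the facts that $F$ is smooth, positive and bounded, with $F'>0>F''$. It therefore applies unchanged to other problems with a concave non-decreasing reward, in which one may pay to add a fixed amount to a state with such dynamics.

Discounting enters through the bound $w\ge1-\beta$ and through the tail estimate behind (15). Our proof thus does not settle the average-cost questions raised by Niño-Mora (2026), although formula (9) may help there, as it has no denominator that can vanish. It would also be interesting to find analogues of Lemma 4 for more than two query actions and for measurements of random quality.

## References

B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

C. R. Dance and T. Silander. When are Kalman-filter restless bandits indexable? In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1509.04541.

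C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010, 2017.

C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20(35):1–93, 2019.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. arXiv:1512.04403, 2015.

J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
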